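# How Fast Does Gradient Flow Train a Shallow ReLU Network on Orthogonal Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-hidden-layer ReLU network of logarithmic width, trained by gradient flow from a random initialization, interpolates $n$ orthogonal examples at an exponential rate. Dana, Pillaud-Vivien and Bach (2025) proved that this rate is at least of order $1/n$ and conjectured that its true order is $1/\sqrt n$. We prove the conjecture for every width $p\ge\kappa\log_2 n$ with $\kappa>2$, provided that each label sign that occurs does so on a constant fraction of the examples. The threshold $2$ is optimal, and some condition on the labels is necessary. For orthonormal inputs in high dimension and $p\sim\kappa\log_2n$, we also find the exact constant and the whole loss curve. Finally, we show that the conjectured order does not extend to nearly orthogonal data: there are inputs arbitrarily close to orthonormal on which the rate is $\Theta(n^{-1+\sqrt2/4})$.

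## 1 Introduction

Orthogonal data is one of the few settings where the training of a finite ReLU network can be followed outside the kernel regime. In this setting, Dana et al. (2025) showed that $O(\log n)$ randomly initialized neurons suffice to fit $n$ examples. With mean-field scaling and both layers trained, the loss eventually behaves like $e^{-\mu_\infty t}$, and they proved $\mu_\infty\gtrsim1/n$.

The order $1/n$ is also the rate at initialization, so this bound does not detect any benefit from feature learning. Their experiments indicated a much faster rate. Their Conjecture 1 states that for orthogonal examples and width $p\ge C_1\log(n/\varepsilon)$, with probability at least $1-\varepsilon$,
$$\mu_\infty=C_2/\sqrt n,$$
where $C_1,C_2$ depend only on the data and the initialization. The conjecture cannot follow from a deterministic bound. They exhibit special initializations giving every rate $n^{-a}$ with $a\in[1/2,1]$.

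**Our contributions:** First, we prove $\mu_\infty\asymp n^{-1/2}$ at all widths above the sharp interpolation threshold $2\log_2n$ (Theorem 1). Second, we compute $\sqrt n\,\mu_\infty$ up to $o(1)$ when $p\sim\kappa\log_2n$ (Theorem 2). The answer increases strictly with $\kappa$. Thus the conjecture holds as a statement about the order, but no single $C_2$ serves all widths. Third, we construct arbitrarily weakly interacting inputs on which the rate is of order $n^{-1+\sqrt2/4}\approx n^{-0.646}$ (Theorem 3).

**Our techniques in brief:** The rate is governed by the least *covered* example, where coverage is the total squared output weight of the neurons active on it. We show that neurons of one sign grow in fixed proportions and that no useful activation is lost. The final coverage can then be read off from the initialization. For the exact constant we also show that the slowest mode is excited. The nearly orthogonal example makes two groups of neurons grow at different exponential rates.

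### 1.1 Related Work

The closest work is Dana et al. (2025). Besides the lower bound $1/n$, which also holds for weakly interacting inputs, they give an upper bound of order $\sqrt{p/n}$ for orthogonal inputs. They also prove an abrupt drop of the loss when the neurons are initialized on disjoint groups of examples. Theorem 2 establishes such a drop for random initialization.

Boursier et al. (2022) and Town et al. (2026) study orthogonal data as the initialization scale tends to zero with $n$ fixed. The former need exponential width. The latter need width $\log n/\log(4/3)\approx2.41\log_2n$ and show that neurons grow one at a time. The conjecture concerns a fixed scale with $n$ large, where we find that the neurons grow together.

| | Previously known | This work |
|---|---|---|
| Orthogonal inputs | $n^{-1}\lesssim\mu_\infty\lesssim\sqrt{p/n}$ | $\mu_\infty\asymp n^{-1/2}$ |
| Orthonormal inputs, $p\sim\kappa\log_2n$ | same | exact constant and loss curve if $d\gg n$ |
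| Weakly interacting inputs | $\mu_\infty\gtrsim n^{-1}$ | $\mu_\infty\asymp n^{-1+\sqrt2/4}$ occurs |

*Table 1: Asymptotic rates under random initialization.*

We use several known tools. Layer balance is due to Du et al. (2018), and logistic loss curves appear for linear networks in Saxe et al. (2014). Lemma 2 is the logarithmic convexity argument of Agmon and Nirenberg (1967). For non-orthogonal inputs we use the primal and dual variables of Lai et al. (2026), in which the dual variable of an inactive example is frozen.

**Notation:** We write $\sigma(x)=\max\{x,0\}$, and $\|\cdot\|$ for the Euclidean or operator norm. Constants $c,C>0$ may change between lines. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $\kappa$ and on the constant $C_*$ and the law of $A$ introduced below. Limits are taken along an arbitrary sequence of problems with $n\to\infty$, and $o(1)$ is uniform over neurons and examples. "With high probability" means with probability tending to one.

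## 2 Problem Setup

We use the model of Dana et al. (2025). Given $(x_i,y_i)_{i\le n}$ in $\mathbb R^d\times\mathbb R$, let
$$h_\theta(x)=\frac1p\sum_{j=1}^pa_j\sigma(w_j^\top x),\qquad L=\frac1{2n}\sum_{i=1}^n(y_i-h_\theta(x_i))^2,\qquad\dot\theta=-p\nabla L. \tag{1}$$
The *local Polyak–Łojasiewicz curvature* and the *asymptotic rate* are
$$\mu(t)=-\dot L(t)/L(t),\qquad \mu_\infty=\lim_{t\to\infty}-t^{-1}\log L(t).$$

Neuron $j$ is *active* on example $i$ if $w_j^\top x_i>0$. As in Dana et al., a neuron does not reactivate itself. For orthogonal inputs this means that an inactive pair stays inactive, which determines the flow. For other inputs we allow any absolutely continuous solution with $\sigma'(0)\in[0,1]$ in which a neuron that is inactive on all examples stays fixed.

**Assumption 1 (Data).** We have $C_*^{-1}\le\|x_i\|,|y_i|\le C_*$. Each class $\mathcal I_\pm=\{i:\pm y_i>0\}$ is empty or has at least $n/C_*$ elements.

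**Assumption 2 (Initialization).** The neurons are i.i.d., with $a_j(0)=s_jA_j$ and $w_j(0)=B_ju_j$. Here $s_j$ is a uniform sign, $u_j$ is uniform on the unit sphere, and $s_j$, $u_j$, $(A_j,B_j)$ are independent. Moreover $0<B_j\le A_j$, and $A_j$ has the law of a fixed variable $A$ with $\mathbb EA^4<\infty$.

**Rescaled Dynamics.** The theorems use the units of (1). In Section 5 and the appendices, we measure time in units of $\sqrt n$ and multiply all weights by $\alpha=n^{-1/4}$, keeping the same letters. In terms of the original predictions, put
$$\xi_i=\|x_i\|,\quad b_i=\frac{|y_i|}{\sqrt n},\quad r_i=\frac{y_i-h_\theta(x_i)}{\sqrt n},\quad\rho_i=1-\frac{h_\theta(x_i)}{y_i}.$$
For orthogonal inputs, the rescaled coordinates $z_{ji}=w_j^\top x_i/\xi_i$ satisfy
$$\dot z_{ji}=a_j\xi_ir_i\mathbf 1_{z_{ji}>0},\qquad\dot a_j=\sum_i\xi_ir_i\sigma(z_{ji}),\qquad r_i=\frac{y_i}{\sqrt n}-\frac{\xi_i}p\sum_ja_j\sigma(z_{ji}).\tag2$$
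Hence $\dot r=-Kr$, where $K=\operatorname{diag}(D_i)+N$, $N\succeq0$, and
$$D_i=\frac{\xi_i^2}p\sum_ja_j^2\mathbf 1_{z_{ji}>0},\qquad N_{il}=\frac{\xi_i\xi_l}p\sum_j\sigma(z_{ji})\sigma(z_{jl}).\tag3$$
With $\lambda(t)=r^\top Kr/\|r\|^2$ we have $\mu(\sqrt n\,t)=2\lambda(t)/\sqrt n$.

The quantity $a_j^2-\|z_j\|^2\ge0$ is conserved. Therefore
$$|\dot a_j|+\|\dot z_j\|\le C\|r\||a_j|,\qquad\min_iD_i\le\lambda\le\|K\|\le\frac Cp\sum_ja_j^2.\tag4$$
In particular $a_j$ keeps its sign. While the activation pattern is constant, we also have $\|\dot K\|+\max_i|\dot D_i|\le C\|r\|p^{-1}\sum_ja_j^2$.

## 3 Convergence Rate on Orthogonal Data

### 3.1 The Order of the Rate

**Theorem 1.** Let the inputs be orthogonal, let Assumptions 1 and 2 hold, and fix $\kappa>2$. There are $c,C>0$ with the following property. For every $\varepsilon>0$, all sufficiently large $n$, every $d\ge n$ and every $p\ge\kappa\log_2n$, with probability at least $1-\varepsilon$,
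$$\frac c{\sqrt n}\le\mu(t)\le\frac C{\sqrt n}\qquad\text{for almost all }t\ge C\sqrt n\log n.$$
On this event $L(t)\to0$ and $\mu(t)\to\mu_\infty\in[c/\sqrt n,\,C/\sqrt n]$.

If instead $p/\log_2n$ tends to a limit in $(0,2)$, then with high probability $L(t)$ does not tend to zero.

**Remark 1.** The condition on class sizes cannot be dropped. If $|\mathcal I_-|=n_-\ge1$ and $\log_2n\le p\le n$, then with high probability $\limsup_{t\to\infty}-t^{-1}\log L(t)\le Cn_-/n$. This is $o(n^{-1/2})$ whenever $n_-=o(\sqrt n)$.

Both statements are proved in Appendix B.3.

### 3.2 The Exact Constant and the Loss Curve

Let $W=A^2/\mathbb EA^2$, and define
$$\Lambda(s)=\mathbb E\log\frac{1+e^{sW}}2,\qquad\Psi(q)=\sup_{s\in\mathbb R}\{sq-\Lambda(s)\}.$$
The derivative $\Lambda'$ increases from $0$ to $1$, with $\Lambda'(0)=1/2$, and $\Lambda(-\infty)=-\log2$. So $\Psi$ decreases continuously and strictly from $\log2$ to $0$ on $[0,1/2]$. For $\kappa>2$, let $q_\kappa\in(0,1/2)$ solve
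$$\Psi(q_\kappa)=(2\log2)/\kappa.$$
Let $Y_\pm^2=n^{-1}\sum_{i\in\mathcal I_\pm}y_i^2$. Sums and minima over $\pm$ range over the nonempty classes.

**Theorem 2.** Let the inputs be orthonormal and let Assumptions 1 and 2 hold. Suppose $d/n\to\infty$ and $p/\log_2n\to\kappa\in(2,\infty)$. Then, in probability,
$$\sqrt n\,\mu_\infty-2\sqrt2\,q_\kappa\min_\pm Y_\pm\longrightarrow0,$$
and
$$\sup_{t\ge0}\left|L(\sqrt n\,t)-\frac12\sum_\pm Y_\pm^2\Big(1+\frac{\mathbb EA^2}{8\sqrt2\,Y_\pm\sqrt n}\,e^{\sqrt2\,Y_\pm t}\Big)^{-2}\right|\longrightarrow0.$$

The proof is in Appendix B.4. If $A$ is constant, $q_\kappa$ is the number in $(0,1/2)$ with binary entropy $1-2/\kappa$ bits. The second statement shows that each class is fitted at time $\sqrt n\log n/(2\sqrt2\,Y_\pm)$, within a window of order $\sqrt n$.

## 4 Convergence Rate on Nearly Orthogonal Data

The bound $\mu_\infty\gtrsim1/n$ of Dana et al. holds whenever the off-diagonal part of the Gram matrix has norm at most $c/\sqrt n$. Theorem 1 has no such extension, however small the allowed norm.

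**Theorem 3.** Let $y_i=1$ for all $i$, and let Assumption 2 hold with $A_j=B_j=1$. There are absolute constants $c,C>0$ with the following property. For every $\varepsilon>0$, all sufficiently large $n$, every $p\in[\log_2n,n]$ and every $\delta_0>0$, there are a dimension $d$ and unit vectors $x_1,\dots,x_n\in\mathbb R^d$ whose Gram matrix $\Gamma$ satisfies $\|\Gamma-I\|\le\delta_0$, such that with probability at least $1-\varepsilon$,
$$c\,n^{-1+\sqrt2/4}\le\mu_\infty\le C\,n^{-1+\sqrt2/4}.$$

The proof is in Appendix C. The dimension is chosen so large that the initial pre-activations are smaller than the interactions between examples.

## 5 Main Proof Ideas

After a short initial phase, the neurons of one sign act only on the examples of that sign. This leads to the following *fixed-pattern system* on an interval $[t_0,T)$. It consists of examples $\mathcal I$ with $|\mathcal I|\ge cn$, neurons $\mathcal J$ with $a_j(t_0)>0$, sets $S_j\subseteq\mathcal I$, and an absolutely continuous term $f$ representing all other neurons:
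$$\dot z_{ji}=a_j\xi_ir_i\ \ (i\in S_j),\qquad\dot a_j=\sum_{i\in S_j}\xi_ir_iz_{ji},\qquad r_i=b_i\rho_i=b_i-\frac{\xi_i}p\sum_{j:\,i\in S_j}a_jz_{ji}-f_i.\tag5$$
Fix $\phi\in\{1/2,1\}$, the fraction of $\mathcal I$ that a neuron covers. Define
$$\gamma^2=\phi\sum_{i\in\mathcal I}\xi_i^2b_i^2,\quad g_0^2=\frac1p\sum_{j\in\mathcal J}a_j(t_0)^2,\quad G_j=\frac{a_j(t_0)}{g_0},\quad q_i=\frac1p\sum_{j:\,i\in S_j}G_j^2,\quad k_i=\xi_i^2q_i.$$
Then $\gamma\asymp1$ and $p^{-1}\sum_jG_j^2=1$. We call $q_i\le1$ the *coverage* of example $i$.

We compare (5) with a *reference system*, in which all neurons share one growth factor $g(t)$:
$$\partial_tV(t,k)=gR,\qquad R(t,k)=1-kgV,\qquad\dot g=\phi\sum_{i\in\mathcal I}\xi_i^2b_i^2\,(RV)(t,\phi\xi_i^2),\tag6$$
with $g(t_0)=g_0$ and $V(t_0,k)=g_0/\gamma$.

**Lemma 1 (Neurons grow together).** Suppose that:

- **(H1)** $n^{-1}\le g_0\le n^{-c}$, and $z_{ji}(t_0)=(1+o(1))\,a_j(t_0)\xi_ib_i/\gamma$ for $i\in S_j$.
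- **(H2)** $\min_iq_i\ge c$ and $n^{-1}\sum_i(q_i-\phi)^2=o(1)$.
- **(H3)** $\big|\sum_{i\in\mathcal I:\,\xi_i\le x}(\mathbf 1_{i\in S_j}-\phi)b_i^2\big|\le n^{-1/4}$ for all $j\in\mathcal J$ and all $x$.
- **(H4)** $\|f(t_0)\|_\infty+\int_{t_0}^T\|\dot f\|_\infty\le n^{-1/2-c}$.

Then, uniformly on $[t_0,T)$,
$$a_j=(1+o(1))G_jg,\qquad z_{ji}=(1+o(1))G_j\xi_ib_iV(t,k_i).$$
Moreover, $\Delta(t)=\max_i|\rho_i(t)-R(t,k_i)|$ satisfies $\sup\Delta+\int_{t_0}^T\Delta=o(1)$.

The second lemma converts an estimate at a finite time into a bound on the asymptotic rate.

**Lemma 2 (The curvature is almost decreasing).** Let $\dot r=-Kr$ with $r\ne0$, where $K(t)\succeq0$ is continuously differentiable and $\int^\infty\|\dot K\|<\infty$. Then $\lambda(t)$ converges, and $\lambda(\infty)\le\lambda(t)+\int_t^\infty\|\dot K\|$ for every $t$.

Both lemmas are proved in Appendix A.

**Proof Sketch of Theorems 1 and 2:** By (4), it suffices to keep every $D_i$ bounded below and $p^{-1}\sum_ja_j^2$ bounded above. Lemma 1 gives $D_i\approx\xi_i^2q_ig^2$, and $g$ settles at a value of order one. The coverage $q_i$ is comparable to a weighted average of about $p/2$ fair coins, and the minimum of these averages over the examples tends to $q_\kappa$. The least covered example lags behind the others when the loss drops. We follow its residual for time $\log^2n$ and then apply Lemma 2.

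**Proof Sketch of Theorem 3:** All examples but one interact positively, and the last interacts negatively with the rest. A positive neuron that starts inactive on the last example quickly activates on all the others, and grows like $e^t$. One that starts active on it keeps its random half of the examples, and grows like $e^{t/\sqrt2}$. The first group fits $n-1$ examples while the second is still small. Only the second group covers the last example.

## 6 Discussion

For orthogonal inputs with both classes of comparable size, feature learning raises the convergence rate from order $1/n$ to order $1/\sqrt n$, at every width above the interpolation threshold. We have not determined the exact constant for unequal input norms or for $p/\log n\to\infty$, where Theorem 1 gives only the order. We also do not know whether the exponent in Theorem 3 is the worst possible for weakly interacting inputs, or which exponent holds for Gaussian inputs.

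# Appendix

## A Proofs of the Key Lemmas

### A.1 The Reference System

Let $E(t)=g_0e^{\gamma(t-t_0)}$, and define $t_*$ by $E(t_*)=1$. Under (H1), $t_*-t_0\asymp\log n$.

**Lemma 3.** Uniformly for $k$ in a fixed compact subset of $(0,\infty)$:

1. $g(t)\asymp V(t,k)\asymp\min\{E(t),1\}$, and $|\partial_kV|\le CE^3$.
2. $|R(t,k)|+|\dot g(t)|\le Ce^{-c(t-t_*)}$ for $t\ge t_*$.

*Proof.* Put $\zeta_i=\xi_ib_iV(t,\phi\xi_i^2)$ and $\bar r_i=b_i-\phi\xi_ig\zeta_i$. The vector $\Theta=(g,\sqrt\phi\,\zeta)$ solves $\dot\Theta=J(\bar r)\Theta$, where
$$J(v)=\sqrt\phi\begin{pmatrix}0&(\xi\odot v)^\top\\ \xi\odot v&0\end{pmatrix}$$
and $\odot$ is the entrywise product. The identity $g^2=\phi\|\zeta\|^2$ is preserved. Direct differentiation gives
$$\tfrac12\tfrac d{dt}\|\bar r\|^2=-\dot g^2-\phi g^2\|\xi\odot\bar r\|^2,\qquad|\dot g|\le Cg\|\bar r\|,\qquad\|b-\bar r\|\le Cg^2.\tag7$$

We have $\|J(b)\|=\gamma$ and $J(b)\Theta(t_0)=\gamma\Theta(t_0)$. While $\|\Theta\|\le2E$, Duhamel's formula gives
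$$\|\Theta(t)-e^{\gamma(t-t_0)}\Theta(t_0)\|\le C\int_{t_0}^te^{\gamma(t-s)}E(s)^3ds\le CE(t)^3.$$
Since $\|\Theta(t_0)\|=\sqrt2g_0$, this bound holds until $E$ reaches a small constant. At that time $b-\bar r=(\phi/\gamma)E^2\,\xi\odot\xi\odot b+O(E^4)$, so $\|\bar r\|\le\|b\|-c$.

By (7), this inequality persists and forces $g\ge c$. Then $\|\bar r\|$ decays exponentially, so $g\le C$ and $|\dot g|$ decays exponentially.

The claims about $V$ follow from
$$V(t,k)=\frac{g_0}\gamma e^{-k\int_{t_0}^tg^2}+\int_{t_0}^tg(s)\,e^{-k\int_s^tg^2}ds,$$
which also gives $|\partial_kV|\le V\int_{t_0}^tg^2$. The claim about $R$ follows from $\partial_tR=-kg^2R-k\dot gV$. ∎

If all $\xi_i=1$, then $V(t,\phi)=g/\gamma$ and $\dot g=\gamma g\bar R$, where $\bar R(t)=R(t,\phi)$. Solving this logistic equation gives
$$g^2=\frac\gamma\phi(1-\bar R),\qquad\bar R=\Big(1+(1+o(1))\frac\phi\gamma E^2\Big)^{-1}.\tag8$$

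### A.2 Proof of Lemma 1

Set $g_j=a_j/G_j$ and $v_{ji}=z_{ji}/(G_j\xi_ib_i)$. System (5) becomes
$$\dot v_{ji}=g_j\rho_i,\qquad\dot g_j=\sum_{i\in S_j}\xi_i^2b_i^2\rho_iv_{ji},\qquad\rho_i=1-\frac{\xi_i^2}p\sum_{j:\,i\in S_j}G_j^2g_jv_{ji}-\frac{f_i}{b_i}.$$
Fix a large $\tau$. All times below are less than $T$.

**Step 1: $t\le t_*+\tau$.** In this step constants may depend on $\tau$. By Lemma 3, $|RV|\le CE$ and $|\partial_k(RV)|\le CE^3$. Summation by parts in (H3) gives, for any smooth $F$ on $[C_*^{-1},C_*]$,
$$\Big|\sum_i(\mathbf 1_{i\in S_j}-\phi)b_i^2F(\xi_i)\Big|\le Cn^{-1/4}(\|F\|_\infty+\|F'\|_\infty).\tag9$$
Taking $F(x)=x^2$ gives $\sum_{i\in S_j}\xi_i^2b_i^2=\gamma^2+O(n^{-1/4})$. Next take $F(x)=x^2(RV)(t,\phi x^2)$, and use (H2) to replace $\phi\xi_i^2$ by $k_i$. This gives
$$\Big|\sum_{i\in S_j}\xi_i^2b_i^2(RV)(t,k_i)-\dot g\Big|\le Cn^{-1/4}E+o(E^3).$$

Let $e_1=\max_j|g_j-g|$, $e_2=\max_{j,i}|v_{ji}-V(t,k_i)|$ and $\mathcal E=(e_1+\gamma e_2)/E$. By (H1), $\mathcal E(t_0)=o(1)$. While $\mathcal E\le1$,
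$$\Delta\le C(E^2\mathcal E+n^{-c}),\qquad|\rho_i|\le1+C(E^2+n^{-c}).$$
Subtracting (6) from the equations above gives, almost everywhere,
$$\dot e_1\le\gamma^2e_2+CE(E^2\mathcal E+n^{-c})+o(E^3),\qquad\dot e_2\le e_1+CE(E^2\mathcal E+n^{-c}).$$
The leading terms cancel against $\dot E=\gamma E$, so
$$\dot{\mathcal E}\le CE^2\mathcal E+Cn^{-c}+o(E^2).$$
The interval has length $O(\log n)$, and $\int E^2\le C$ on it. Grönwall's inequality gives $\mathcal E=o(1)$. By Lemma 3, this proves all the claims up to time $t_*+\tau$.

**Step 2: $t\ge t_*+\tau$.** Now constants do not depend on $\tau$. Write $\epsilon=e^{-c\tau}+o(1)$. At time $t_*+\tau$ we have $g_j\asymp v_{ji}\asymp1$ and $\|\rho\|_\infty\le C\epsilon$.

While all $g_j$ and $v_{ji}$ stay within a factor $2$ of these values, $D_i=\xi_i^2p^{-1}\sum_{j:\,i\in S_j}a_j^2\ge c$ by (H2). Therefore
$$\tfrac d{dt}\|r\|\le-c\|r\|+\|\dot f\|,\qquad|\dot g_j|\le C\|r\|,\qquad|\dot\rho_i+D_i\rho_i|\le C\|r\|+C\sqrt n\|\dot f\|_\infty.$$
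The first inequality and (H4) give $\int\|r\|\le C\epsilon$. The third then gives $\sup\|\rho\|_\infty+\int\|\rho\|_\infty\le C\epsilon$. So $g_j$ and $v_{ji}$ move by at most $C\epsilon$, and for large $\tau$ the factor $2$ is never reached.

By Lemma 3, $R$ obeys the same bounds as $\rho$, and $g$ and $V$ also move by at most $C\epsilon$. Each error in the statement therefore has limit superior at most $Ce^{-c\tau}$. Let $\tau\to\infty$. ∎

### A.3 Proof of Lemma 2

Differentiation and the Cauchy–Schwarz inequality give
$$\dot\lambda=\frac{r^\top\dot Kr}{\|r\|^2}-2\Big(\frac{\|Kr\|^2}{\|r\|^2}-\lambda^2\Big)\le\|\dot K\|.$$
So $\lambda(t)+\int_t^\infty\|\dot K\|$ is nonincreasing and nonnegative. ∎

## B Proofs for Orthogonal Data

Put $u_{ji}=u_j^\top x_i/\xi_i$. By orthogonality and reflection symmetry, the signs of the $u_{ji}$ are independent fair coins. Let $S_j=\{i:s_jy_i>0,\ u_{ji}>0\}$.

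### B.1 Coverage at Initialization

Define
$$Q_i=\sum_{j:\,i\in S_j}A_j^2\Big/\sum_{j:\,s_jy_i>0}A_j^2.$$

**Lemma 4.** Let $\mathcal I$ be a nonempty class.

1. If $p\ge\kappa\log_2n$ with $\kappa>2$, then $\min_{\mathcal I}Q_i\ge q_\kappa/2$ with high probability.
2. If $p/\log_2n\to\kappa\in(2,\infty)$, then $\min_{\mathcal I}Q_i\to q_\kappa$ in probability. For each fixed $q<1/2$ there is $c_q>0$ such that, with high probability, at most $n^{1-c_q}$ examples have $Q_i\le q$.
3. If $p/\log_2n\to\kappa\in(0,2)$, then with high probability some $Q_i=0$.

*Proof.* Realize $(A_j,s_j)$ as one infinite i.i.d. sequence and condition on it. Let $p'$ be the number of neurons with the sign of $\mathcal I$. Almost surely $p'/p\to1/2$ and $Q_i=(1+o(1))\tilde Q_i$, where
$$\tilde Q_i=\frac1{p'}\sum_{j:\,i\in S_j}\frac{A_j^2}{\mathbb EA^2}.$$
The variables $\tilde Q_i$, $i\in\mathcal I$, are conditionally i.i.d. By the strong law and convexity, almost surely $\frac1{p'}\log\mathbb E[e^{p's\tilde Q_i}\mid(A_j,s_j)_j]\to\Lambda(s)$ for all real $s$.

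The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) states that if this limit is finite and differentiable everywhere, then the large deviation principle holds with its Legendre transform as rate function. Thus, for $q\in(0,1/2)$, the conditional probability of $Q_i\le q$ is
$$\exp\big(-\tfrac p2(\Psi(q)+o(1))\big).$$
When $p\sim\kappa\log_2n$, this equals $n^{-\Psi(q)/\Psi(q_\kappa)+o(1)}$. For larger $p$ it is at most that.

The lower bounds on $\min Q_i$ follow from a union bound, the upper bound from independence, and the count from Markov's inequality. Part 3 follows from independence, since $Q_i=0$ has conditional probability $2^{-p'}=n^{-\kappa/2+o(1)}$. ∎

### B.2 The Initial Phase

Let $\ell=\log^{3/4}n$ and $\eta_j^2=\sum_i\sigma(u_{ji})^2$. Call neuron $j$ *good* if

- $\max_i|u_{ji}|\le\ell/\sqrt n$,
- $\eta_j^2\le3/4$, and
- $\big|\sum_{i\in\mathcal I_\pm:\,\xi_i\le x}(\mathbf 1_{u_{ji}>0}-\frac12)b_i^2\big|\le n^{-1/4}$ for both signs and all $x$.

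The first condition fails with probability at most $2ne^{-c\ell^2}$. The second fails with probability at most $2e^{-cd}$, by concentration on the sphere, because $\eta_j$ is a 1-Lipschitz function of $u_j$ and $\mathbb E\eta_j^2=n/(2d)\le1/2$. The third fails with probability at most $Cne^{-c\sqrt n}$, by Hoeffding's inequality.

Goodness depends only on $u_j$. So the following hold with high probability, and we assume them from now on:

- $p^{-1}\sum_{j\text{ not good}}A_j^2\le\exp(-c\log^{3/2}n)$, by Markov's inequality. If $p\le n$, all neurons are good.
- $p^{-1}\sum_{s_j=\pm1}A_j^2=\frac12\mathbb EA^2+o(1)$ for each sign, and $p^{-1}\sum_jA_j^4\le C$.
- The matrix $(\mathbf 1_{u_{ji}>0}-\frac12)_{j,i}$ has norm at most $C(\sqrt n+\sqrt p)$ (Vershynin, 2018, Theorem 4.4.5).

Let $T_0\le\infty$ be the first time at which $\int_0^t\|r\|=\log^{5/4}n$. Since $\|r\|\le\|r(0)\|\le C$, we have $T_0\ge c\log^{5/4}n$. By (4),
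$$\frac1p\sum_{j\text{ not good}}a_j(t)^2\le n^{-10}\qquad(t<T_0).\tag{10}$$

**Lemma 5.** There is $c_0>0$ such that the following hold for $t_0=c_0\log n$.

1. $|\rho_i-1|\le n^{-1/4}$ and $p^{-1}\sum_ja_j^2\le n^{-1/4}$ on $[0,t_0]$.
2. At time $t_0$, each good neuron $j$ is active exactly on $S_j$.
3. Let $j$ be good, let the class $\mathcal I$ of its sign be nonempty, and put $\gamma^2=\frac12\sum_{\mathcal I}\xi_i^2b_i^2$. Then, for $i\in S_j$,
$$|a_j(t_0)|=\tfrac12\alpha A_j\,e^{\gamma t_0+O(\eta_j)+o(1)},\qquad z_{ji}(t_0)=(1+o(1))|a_j(t_0)|\xi_ib_i/\gamma.$$

Parts 1 and 2 do not use the assumption on class sizes.

*Proof.* By (4), $|a_j|\le\alpha A_je^{Ct}$. While $\|\rho\|_\infty\le2$, each good neuron has $\sigma(z_{ji})\le\alpha A_j(\ell+Ce^{Ct})/\sqrt n$. With (10), this gives
$$|\rho_i-1|\le C\ell n^{-1/2}e^{2Ct}+n^{-9}.$$
Part 1 follows for small $c_0$.

So, on $[0,t_0]$, the coordinates in $S_j$ increase. The other positive coordinates decrease at speed at least $c|a_j|/\sqrt n$ until they reach zero. For a good neuron, conservation of $a_j^2-\|z_j\|^2$ gives $a_j^2\ge(1-\eta_j^2)\alpha^2A_j^2\ge\alpha^2A_j^2/4$. The decreasing coordinates therefore vanish by time $C\ell<t_0$. This proves part 2.

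For part 3, let $U(t)=(\alpha A_j)^{-1}\int_0^t|a_j|$. For $i\in S_j$,
$$z_{ji}(t)=z_{ji}(0)+(1+O(n^{-1/4}))\,\alpha A_j\xi_ib_iU(t).\tag{11}$$
Insert this in the conservation law and use (9) with $F(x)=x^2$. With $\gamma_1=\gamma-Cn^{-1/4}$ and $\gamma_2=\gamma+Cn^{-1/4}$, we get
$$\gamma_1^2U^2+1-\eta_j^2\le\dot U^2\le(\gamma_2U+C\eta_j)^2+1.$$
Integrating from $U(0)=0$ gives
$$\gamma_1^{-1}\sqrt{1-\eta_j^2}\,\sinh(\gamma_1t)\le U(t)\le\gamma_2^{-1}\sinh(\gamma_2t+C\eta_j).$$
Hence $U(t_0)=(2\gamma)^{-1}e^{\gamma t_0+O(\eta_j)+o(1)}\ge n^c$, and $\dot U(t_0)=(\gamma+o(1))U(t_0)$. Since $|a_j|=\alpha A_j\dot U$, this proves the first formula. The second follows from (11) and $z_{ji}(0)\le\alpha A_j\ell/\sqrt n$. ∎

### B.3 Proofs of Theorem 1 and Remark 1

*Proof of Theorem 1.* It suffices to prove that the conclusion holds with high probability along every sequence of admissible problems.

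Let $T$ be the smaller of $T_0$ and the first time at which $z_{ji}=0$ for some good $j$ and $i\in S_j$. By Lemma 5, $T>t_0$. Fix a nonempty class $\mathcal I$, and let $\mathcal J$ be the good neurons of its sign. On $[t_0,T)$ these obey (5), after negating $a_j$ and $r_i$ if the class is negative. The term $f$ is the output of the neurons that are not good. We check the hypotheses of Lemma 1 with $\phi=1/2$.

Lemma 5 gives (H1) and $G_j\asymp A_j$. Hypothesis (H3) is part of the definition of a good neuron. By (4) and (10), $\|f\|\le Cn^{-10}$ and $\|\dot f\|\le Cn^{-10}\|r\|$, which gives (H4).

For (H2), Lemma 4 gives $q_i\ge cQ_i-o(1)\ge c$. Also $q_i-\frac12=p^{-1}\sum_{j\in\mathcal J}G_j^2(\mathbf 1_{u_{ji}>0}-\frac12)$, so the bound on the matrix norm gives
$$\frac1n\sum_{i\in\mathcal I}(q_i-\tfrac12)^2\le\frac{C(n+p)}{np^2}\sum_jA_j^4\le C\Big(\frac1p+\frac1n\Big)=o(1).$$

Lemmas 1 and 3 now show, on $[t_0,T)$, that $z_{ji}\ge cG_jg_0/\sqrt n$ for $i\in S_j$. Summing over the classes, they also show $\int_0^T\|r\|\le C\log n$. Neither condition defining $T$ can occur, so $T=\infty$.

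Consequently $p^{-1}\sum_ja_j^2\le C$ at all times. Here good neurons whose class is empty are frozen after $t_0$, and are covered by Lemma 5. Once $t$ exceeds the time $t_*=O(\log n)$ of each class, $D_i\ge cq_ig^2\ge c$ for every $i$. By (4), $c\le\lambda(t)\le C$, which is the claimed bound on $\mu$.

Each pair deactivates at most once, so the activation pattern is eventually constant. Lemma 2 then shows that $\mu(t)$ converges, and its limit is $\mu_\infty$.

Finally, suppose $Q_i=0$. No neuron with the sign of $y_i$ is ever active on $x_i$, so $y_ih_\theta(x_i)\le0$ and $L\ge y_i^2/(2n)$ at all times. Part 3 of Lemma 4 completes the proof. ∎

*Proof of Remark 1.* All neurons are good, so by Lemma 5 the two classes evolve separately after $t_0$. Let $K_-$ be the block of $K$ on $\mathcal I_-$. The residual on $\mathcal I_-$ is nonzero at $t_0$, and its norm is nonincreasing afterwards. The rescaled predictions on $\mathcal I_-$ therefore have $\ell_2$-norm at most $C\sqrt{n_-/n}$, and $\ell_1$-norm at most $Cn_-/\sqrt n$.

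For a negative neuron, conservation gives
$$a_j^2\le a_j(0)^2+\|\sigma(z_j)\|^2\le a_j(0)^2+|a_j|\,\|\sigma(z_j)\|_1.$$
Summing over negative neurons gives $\|K_-\|\le Cn_-/\sqrt n$. So this part of the loss decays at rate at most $Cn_-/n$ in the original time. ∎

### B.4 Proof of Theorem 2

All neurons are good, so $f=0$ and the classes evolve separately after $t_0$. Fix a class, write $Y$ for its value of $Y_\pm$, and let $r$, $K$ and $\lambda$ refer to this class. Here $\gamma=Y/\sqrt2$.

Since $d/n\to\infty$, concentration on the sphere gives $\max_j\eta_j=o(1)$ with high probability. Lemma 5 then yields
$$q_i=(1+o(1))Q_i,\qquad E(t)^2=(1+o(1))\frac{\mathbb EA^2}{8\sqrt n}e^{2\gamma t}.$$

**Step 1: the loss curve.** By (H2) and Lemmas 1 and 3, $\|r(t)\|=Y\bar R(t)+o(1)$ uniformly on $[t_0,t_*+\tau]$, for each fixed $\tau$. Afterwards both $\|r\|$ and $\bar R$ are at most $Ce^{-c\tau}+o(1)$. Before $t_0$ we have $\rho_i=1+o(1)$. Substituting (8) and summing $\|r\|^2/2$ over the classes proves the second claim.

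**Step 2: a lower bound on the rate.** From now on, measure time from $t_*$. For $t\ge0$ we have $D_i\ge c$. Thus $\|r\|\le Ce^{-ct}$, and $|D_i(t)-D_i(\infty)|\le Ce^{-ct}$.

By Lemma 1 and (8), $D_i(\infty)=(1+o(1))2\gamma q_i$. Let $i_*$ minimize $D_i(\infty)$, and put $\lambda_*=D_{i_*}(\infty)$. By Lemma 4 and (4),
$$\lambda_*=2\gamma q_\kappa+o(1),\qquad\|r(t)\|\le Ce^{-\lambda_*t},\qquad\lambda(\infty)\ge\lambda_*.\tag{12}$$

**Step 3: the least covered example lags.** For $k=q_{i_*}\le\frac12-c$, put $\psi=(R(\cdot,k)-\bar R)/g$. From (6),
$$\dot\psi=-kg^2\psi+(\tfrac12-k)g\bar R,$$
and $\psi$ is initially nonnegative. We have $g\bar R>0$ always, and $g\bar R\ge c$ on $[-1,0]$. So $\psi(0)\ge c$. Since $kg^2\le\gamma$, it follows that $R(t,k)\ge ce^{-\gamma t}$ for $t\ge0$.

On the other hand, $\bar R(t)\le Ce^{-2\gamma t}$ by (8). So for each fixed $\tau\ge0$,
$$\rho_{i_*}(\tau)\ge ce^{-\gamma\tau}-o(1),\qquad\|r(\tau)\|\le Ce^{-2\gamma\tau}+o(1),\tag{13}$$
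with $c$ and $C$ independent of $\tau$.

**Step 4: the lag persists.** Let $\lambda'=\gamma(q_\kappa+\frac12)\ge\lambda_*+c$ and $\mathcal P=\{i:D_i(\infty)<\lambda'\}$. By Lemma 4, $\nu=|\mathcal P|/n\le n^{-c}$. Let $F$ be the norm of $r$ outside $\mathcal P$.

Lemma 1 gives $0\le N_{il}\le C/n$. Together with $N\succeq0$, this implies
$$\dot F\le-(\lambda'-Ce^{-ct})F+C\sqrt\nu\|r\|,\qquad|\dot\rho_{i_*}+D_{i_*}\rho_{i_*}|\le C(F+\sqrt\nu\|r\|).$$
By (12), the first inequality gives, for $t\ge\tau$,
$$F(t)\le C\|r(\tau)\|e^{-\lambda'(t-\tau)}+C\sqrt\nu\,e^{-\lambda_*t}.$$
Integrate the second inequality up to $T_1=\log^2n$, using $\exp\int_\tau^tD_{i_*}\asymp e^{\lambda_*(t-\tau)}$. We obtain
$$\rho_{i_*}(T_1)\exp\int_\tau^{T_1}D_{i_*}\ \ge\ \rho_{i_*}(\tau)-C\|r(\tau)\|-C\sqrt\nu\,T_1.$$
By (13), the right side is at least a positive constant for a large fixed $\tau$. Hence $\|r(T_1)\|\ge cn^{-1/2}e^{-\lambda_*T_1}$.

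Now $\lambda=-\frac d{dt}\log\|r\|$. Comparing the last bound with (12) at time $T_1/2$, the average of $\lambda$ over $[T_1/2,T_1]$ is at most $\lambda_*+C/\log n$. Also $\int_{T_1/2}^\infty\|\dot K\|=o(1)$. Lemma 2 gives $\lambda(\infty)\le\lambda_*+o(1)$.

The loss of this class therefore has asymptotic rate $(4\gamma q_\kappa+o(1))/\sqrt n$ in the original time. The total loss has the smaller of the class rates, and $4\gamma=2\sqrt2\,Y$. ∎

## C Proof of Theorem 3

Call $\mathcal I=\{1,\dots,n-1\}$ the *bulk*. Take unit vectors with Gram matrix $\Gamma=I+\delta M$, where
$$M_{ii}=0,\qquad M_{il}=1\ \ (i\ne l\text{ in }\mathcal I),\qquad M_{in}=M_{ni}=-n^2\ \ (i\in\mathcal I).$$
Such vectors exist for small $\delta>0$ in every dimension $d\ge n$.

Call a neuron with $s_j=1$ *slow* if it is initially active on $x_n$, and *fast* otherwise. Call the signs and the initial activation pattern *typical* if there are at least $p/5$ neurons of each of these two kinds, and every neuron is active on $n/2\pm n^{3/4}$ examples.

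At $\delta=0$ the pattern is typical with high probability, by Hoeffding's inequality. Its law does not depend on $d$ and is continuous at $\delta=0$. For fixed $n$, $p$ and $\delta$, all initial pre-activations are nonzero and at most $\delta^2$ in absolute value with probability tending to one as $d\to\infty$.

There are finitely many patterns. It therefore suffices to prove the bounds for one fixed typical pattern and all sufficiently small $\delta$, uniformly over such initial pre-activations.

### C.1 The Limiting System

For a fast neuron let $S_j=\mathcal I$. For a slow neuron let $S_j$ be its initial active set, which contains $n$. Consider (5) on all $n$ examples and all positive neurons, with $\xi_i=1$, $b_i=n^{-1/2}$ and $f=0$. Start it at time $0$ from $a_j=\alpha$ and $z_j=0$. Formulas (3) and (4) hold for this system, with activation replaced by membership in $S_j$. Put
$$\omega=n^{-(2-\sqrt2)/4},\qquad\text{so that}\qquad n^{-1/4}\ll\omega\ll n^{-1/10}.$$

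**Lemma 6.** For large $n$, this system converges to a point with $r=0$, and:

1. $\inf_{t\ge s}z_{ji}(t)>0$ for all $s>0$ and $i\in S_j$.
2. $\sum_{i<n}z_{ji}\le\frac12n^2z_{jn}$ at all times, for every slow $j$.
3. $K(\infty)\succeq c\omega I$ and $\lambda(\infty)\le C\omega$.

*Proof.* **Step 1: the fast neurons fit the bulk.** The proof of parts 1 and 3 of Lemma 5 applies with $\eta_j=0$, and with $\gamma^2=1-1/n$ for the fast neurons. On the bulk, the fast neurons therefore satisfy (H1)–(H3) with $\phi=1$ and $q_i=1$. Their transition time is $t_*=\frac14\log n+O(1)$.

Let $f$ now denote the output of the slow neurons, and let $T_1=\log^2n$. We work on $[0,T_1]$ for as long as
$$\|\rho\|_\infty\le2\qquad\text{and}\qquad a_j^2\le n^{-1/10}\ \text{ for all slow }j.\tag{14}$$
Under (14), slow neurons have $|z_{ji}|\le2T_1n^{-1/20}/\sqrt n$. Thus $\sqrt n(\|f\|_\infty+\|\dot f\|_\infty)\le CT_1n^{-1/10}$. This gives (H4) and $\rho_n=1+O(T_1n^{-1/10})$.

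By Lemma 1, after $t_0$ the bulk satisfies $|\rho_i-\bar R|\le\Delta$, with $\sup\Delta+\int\Delta=o(1)$. With (8), this shows that $\|\rho\|_\infty\le1+o(1)$, that $\rho_i\ge c$ up to time $t_*$, and that
$$\int_0^{t_*}\|r-b\|\le C,\qquad\int_{t_*}^{T_1}\|r\|\le C,\qquad\int_0^{T_1}\sigma(-\rho_i)=o(1).\tag{15}$$

**Step 2: the size of the slow neurons.** For slow $j$, let $\gamma_j=\sqrt{|S_j|/n}=2^{-1/2}+O(n^{-1/4})$ and
$$m_j=a_j+\gamma_j^{-1}\sum_{i\in S_j}b_iz_{ji}.$$
Up to time $t_*$ we have $z_j\ge0$, so $a_j\le m_j\le2a_j$. Also $\dot m_j=\gamma_jm_j+O(a_j\|r-b\|)$. By (15), $a_j\asymp\alpha e^{t/\sqrt2}$ on $[0,t_*]$. In particular $a_j(t_*)^2\asymp\omega$ and $z_{ji}(t_*)\ge c\sqrt{\omega/n}$.

By (4) and (15), both bounds persist on $[t_*,T_1]$. The inequalities in (14) are therefore strict throughout, and all of the above holds up to $T_1$.

**Step 3: the rate at time $T_1$.** On $[t_*,T_1]$, the blocks of $K$ satisfy
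$$K_{\mathcal{II}}\succeq cI,\qquad K_{nn}\asymp\omega,\qquad\|K_{\mathcal In}\|\le\max_{j\text{ slow}}a_j|z_{jn}|\le C\omega T_1/\sqrt n\le C/\sqrt n.$$
Since
$$\tfrac d{dt}\|r_{\mathcal I}\|\le-c\|r_{\mathcal I}\|+\|K_{\mathcal In}\||r_n|,\tag{16}$$
we get $\|r_{\mathcal I}(T_1)\|\le C/n$, whereas $r_n(T_1)\asymp n^{-1/2}$. Hence
$$\lambda(T_1)\le2K_{nn}+C\|r_{\mathcal I}\|^2/r_n^2\le C\omega.$$

**Step 4: later times.** While every $a_j$ stays within a factor $2$ of $a_j(T_1)$, we have $K\succeq c\omega I$. So $\int_{T_1}^t\|r\|\le C/(\omega\sqrt n)=o(\omega)$. By (4), the factor $2$ is never reached and the system converges. Lemma 2 gives part 3.

The same integral bound gives $|z_{jn}|\le C/\sqrt{\omega n}$, so $\|K_{\mathcal In}\|\le C/\sqrt n$ continues to hold. From (16) and $\dot r_n=-K_{nn}r_n-K_{n\mathcal I}r_{\mathcal I}$, we get
$$\int_{T_1}^\infty\|r_{\mathcal I}\|\le\frac C{n\omega},\qquad\int_{T_1}^\infty\sigma(-r_n)\le\frac C{n^{3/2}\omega^2}.$$
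Both are $o(n^{-1/2})$. Combining this with Step 2 for slow neurons and Lemma 1 for fast neurons gives $z_{ji}\ge ca_j/\sqrt n$ for all $t\ge t_*$ and $i\in S_j$. Before $t_*$, each $z_{ji}$ is strictly increasing. This proves part 1.

For slow $j$, we have $z_{ji}\le4z_{jn}$ before $t_*$. After $t_*$ we have $\sum_{i<n}z_{ji}\le\sqrt n\,a_j\le Cnz_{jn}$. This proves part 2. ∎

### C.2 Comparison with the Gradient Flow

Fix $n$ and $p$, and let $\delta\to0$. In this subsection, $O(\cdot)$ and $c'>0$ may depend on $n$ and $p$.

Write $w_j=w_j(0)+\sum_iz_{ji}x_i$. These dual variables and the primal variables $\beta_{ji}=w_j^\top x_i$ satisfy
$$\dot z_{ji}=a_jr_i\chi_{ji},\qquad\beta_{ji}=\beta_{ji}(0)+z_{ji}+\delta(Mz_j)_i,\tag{17}$$
where $\chi_{ji}\in[0,1]$ is the chosen value of $\sigma'(\beta_{ji})$.

**Step 1: the pattern forms.** There is $s_0>0$, independent of small $\delta$, such that $\rho_i$ and $|a_j|/\alpha$ lie in $[1/2,2]$ on $[0,s_0]$. On this interval, whenever $\beta_{ji}>0$, the derivative $\dot\beta_{ji}=a_j(r_i+O(\delta))$ has the sign of $a_j$ and magnitude at least $c'$. This has three consequences.

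- A negative neuron is inactive on all examples by time $O(\delta^2)$, and then stays fixed.
- A slow neuron stays active on $S_j$. Since $0\le z_{jl}\le4z_{jn}$, we have $(Mz_j)_i\le0$ on the bulk. For $i\notin S_j$, the dual variable is zero until activation. So (17) gives $\beta_{ji}\le\beta_{ji}(0)<0$, and activation does not occur.
- A fast neuron likewise stays inactive on $x_n$, because $(Mz_j)_n\le0$. It stays active on at least one bulk example, so $\dot\beta_{ji}\ge c'\delta$ for every bulk $i$. It is therefore active on the whole bulk by time $O(\delta)$.

So, from a time $O(\delta)$ on, the flow has the pattern $(S_j)$ of Appendix C.1. For as long as this lasts, it solves a polynomial system in $(a,z)$. Both the coefficients and the starting point of that system are within $O(\delta)$ of those of the limiting system. We call it the *perturbed system*. Its residual satisfies $\dot r=-K^\delta r$, where
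$$K^\delta_{il}=\frac1p\sum_{j:\,i,l\in S_j}\big(a_j^2\Gamma_{il}+\beta_{ji}\beta_{jl}\big).$$

**Step 2: the two systems stay close.** Given a small $\epsilon>0$, choose $T'$ so that, from time $T'$ on, the limiting system is within $\epsilon$ of its limit, with $\|r\|\le\epsilon$ and $\lambda\le\lambda(\infty)+\epsilon$. By continuous dependence, the perturbed trajectory converges to the limiting one uniformly on $[s_0,T']$ as $\delta\to0$.

In a fixed neighborhood of the limit point, $K^\delta\succeq\frac12c\omega I$ for small $\delta$, and the speed of the state is $O(\|r\|)$. So the perturbed system has $\int_{T'}^\infty\|r\|=O(\epsilon)$, and it remains within $O(\epsilon)$ of that point. As $\epsilon$ is arbitrary, the convergence is uniform on $[s_0,\infty)$.

**Step 3: the pattern persists.** By parts 1 and 2 of Lemma 6, for small $\delta$ the perturbed system satisfies the following on $[s_0,\infty)$. For $i\in S_j$, we have $\beta_{ji}=z_{ji}+O(\delta)>0$. For $i\notin S_j$, we have $z_{ji}=0$ and $(Mz_j)_i<0$, so $\beta_{ji}<0$. Thus the gradient flow coincides with the perturbed system at all later times.

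**Step 4: the rate.** The residual of the limiting system is nonzero at $T'$, because it solves a linear equation with nonzero initial value. So the Rayleigh quotient $\lambda^\delta$ of the perturbed system satisfies $\lambda^\delta(T')\to\lambda(T')$. Also $\int_{T'}^\infty\|\dot K^\delta\|=O(\epsilon)$.

Choose $\epsilon$ small and then $\delta$ small. Lemma 2 and part 3 of Lemma 6 give
$$\tfrac12c\omega\le\lambda^\delta(\infty)\le2C\omega.$$
Therefore $\mu_\infty=2\lambda^\delta(\infty)/\sqrt n\asymp n^{-1+\sqrt2/4}$. Decreasing $\delta$ further ensures $\|\Gamma-I\|\le\delta_0$. ∎
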